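# Synchronization of Pulse-Coupled Oscillators: Sharp Time Bounds and a Local Condition on the Initial Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pulse-coupled oscillators with a common period and delay-advance phase response curves are known to synchronize over any rooted graph if their initial phases lie in an open half circle. We make this theorem quantitative and, for two classes of undirected graphs, weaken its initial condition.

For the standard piecewise-linear curve with a fixed gain $c\in(0,1)$, the worst-case time needed to halve the spread of $N$ phases is of order $c^{-N}(1-c)^{-(N-1)(N-2)/2}$ over rooted graphs, $c^{-N+O(\sqrt N)}$ over strongly connected graphs, and $N$ over connected balanced graphs. On connected undirected graphs it is of the order of the graph diameter in two cases: the graphs have uniformly polynomial growth, or they have bounded degree and $c$ exceeds a sharp threshold below $1/2$. In these two cases the oscillators synchronize whenever the initial phases have real lifts that differ by at most $d_0+\kappa\cdot(\text{graph distance})$, where $d_0<\pi$ and $\kappa>0$ is small but independent of the network size. The upper bounds and this criterion extend to heterogeneous nonlinear curves under explicit conditions on their gains and slopes.

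## I. Introduction

Cardiac pacemaker cells and swarms of fireflies keep a common rhythm although their members exchange nothing but brief signals [1], [2]. The same mechanism gives an inexpensive protocol for aligning clocks in a wireless network [3]. Each node broadcasts one pulse per cycle and shifts its phase whenever it hears a pulse, by an amount prescribed by its *phase response curve* (PRC). Two basic questions about such networks of pulse-coupled oscillators (PCO) are which initial phases lead to synchrony, and how long this takes.

For general graphs, the main criteria concern *delay-advance* PRC, which move the receiver towards the sender. Wang, Núñez and Doyle [4], [5] proved synchronization over strongly connected graphs when the initial phases lie in an open half circle. Proskurnikov and Cao [6] extended this to all rooted graphs and to heterogeneous nonlinear PRC. Their proof uses compactness and gives no rate.

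The half-circle condition has been removed for sufficiently strong coupling on several families of graphs [5], [7], and for all gains on chains and directed trees [8]. Other global results use specially designed or randomized protocols [9]–[11]. For a fixed gain $c<1$ the condition cannot simply be dropped, even on undirected graphs, because long rings carry rotating waves [7].

Less is known about speed. Rates have been computed in the weak-coupling approximation [12] and near synchrony on random networks [13]. The time bounds in [9], [10], [14] concern rules that reset the phase completely on some interval, which the model of [6] excludes. We know of no earlier sharp bounds for partial resets on general graphs.

This paper strengthens the theorem of [6] in two ways. First, we give an explicit contraction estimate under the hypotheses of [6], and sharp bounds on the number $\tau$ of periods needed to halve the spread of the phases. The table shows the outcome for the piecewise-linear PRC with a fixed gain $c$. Here $N$ is the number of nodes, $D$ is the graph diameter, and $c_\Delta<1/2$ is an explicit threshold that cannot be lowered.

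| Graphs | Halving time $\tau$ |
|---|---|
| rooted | $\Theta\big(c^{-N}(1-c)^{-(N-1)(N-2)/2}\big)$ in the worst case |
| strongly connected | $c^{-N+O(\sqrt N)}$ in the worst case |
| strongly connected and balanced | $\Theta(N)$ in the worst case |
| connected undirected, degrees $\le\Delta$, $c>c_\Delta$ | $\Theta(D)$ on every graph |
| connected undirected, uniformly polynomial growth | $\Theta(D)$ on every graph |

For instance, on an $n\times n$ grid $\tau$ is of order $n$ for every fixed gain, whereas the linearized Kuramoto model needs time of order $n^2$.

Second, for the last two classes we replace the half-circle condition by a local one whose constants do not depend on $N$. It contains the half-circle condition, and it allows the initial phases of a large network to spread over the whole circle.

Both improvements come from an asymmetry that averaging loses: of two neighbors, the one that fires later is advanced by more than the other is delayed. Several of our tools are borrowed. Propagating bounds from a root is standard in consensus theory [15], and return maps that depend on the firing order appear in [16]. Acceleration of linear consensus by *prescribed* asymmetric weights was shown in [17]. Our radial estimates resemble those for biased tug-of-war [18], and the nonexpansiveness of monotone, translation-invariant maps is due to [19]. Bounding a time increment by comparison, and then a spatial increment by coercivity, is classical for Hamilton–Jacobi equations [20].

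Section II fixes the notation and Section III describes the model. Section IV contains the main results, and Section V shows that the time bounds are tight. Section VI lists open questions.

## II. Preliminaries and notation

A *graph* $G=(V,E)$ has nodes $V=\{1,\dots,N\}$, $N\ge2$, and no loops. We put $N_i=\{j:(j,i)\in E\}$. A *root* is a node from which all nodes can be reached along arcs. The graph is *rooted* if it has a root, and *strongly connected* if all nodes are roots. In the latter case $\operatorname{dist}(j,i)$ is the length of a shortest path from $j$ to $i$, and $D=\max_{i,j}\operatorname{dist}(j,i)$. A graph is *balanced* if each node has equal in- and out-degree. It is *undirected* if $E$ is symmetric, and then a pair of opposite arcs is called an *edge*.

For $x\in\mathbb R^N$ let $\operatorname{osc}x=\max_i x_i-\min_i x_i$. Inequalities between vectors, and sums of vectors and scalars, are entrywise. A vector is *$L$-Lipschitz* if $|x_i-x_j|\le L$ on every arc of $G$. The $n$th iterate of a map $f$ is $f^n$.

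For phases $\bar\theta\in[0,2\pi]^N$, the *spread* $d(\bar\theta)$ is the length of the shortest arc of the unit circle containing them. A *lift* of $\bar\theta$ is a vector $\vartheta\in\mathbb R^N$ with $\vartheta_i\equiv\theta_i \pmod{2\pi}$.

## III. The problem setup

### A. Mathematical model of the PCO network

We use the model of [6], with time scaled so that the period is $T=2\pi$. Between events, $\dot\theta_i=1$. Oscillator $i$ *fires* when $\theta_i(t)=2\pi$, and it *hears* the pulses of the oscillators in $N_i$. If it hears $n\ge0$ pulses at time $t$, then

$$\theta_i(t+)=\begin{cases}0,&\theta_i(t)=2\pi,\\ \Psi_i^n(\theta_i(t))\bmod 2\pi,&\text{otherwise.}\end{cases}\tag{1}$$

Solutions are left-continuous and have finitely many events on bounded intervals. The oscillators *synchronize* if $d(\bar\theta(t))\to0$.

### B. Assumptions

The first assumption is that of [6]. It holds throughout the paper.

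**Assumption 1.** Each $\Psi_i$ is continuous on $[0,2\pi]\setminus\{\pi\}$ and fixes $0$ and $2\pi$. Moreover, $0<\Psi_i(\theta)<\theta$ on $(0,\pi)$ and $\theta<\Psi_i(\theta)<2\pi$ on $(\pi,2\pi)$.

By [6, Theorem 1], every initial state then gives a unique solution on $[0,\infty)$, and the spread is non-increasing if $d(\bar\theta(0))<\pi$. The main result of [6], its Theorem 2, says that such solutions synchronize if $G$ is rooted.

Fix any $d_*\in(0,\pi)$. A receiver that lags behind the sender by $y\in[-d_*,d_*]$ lags after the pulse by

$$\psi_i(y)=\begin{cases}2\pi-\Psi_i(2\pi-y),&y\ge0,\\-\Psi_i(-y),&y\le0.\end{cases}$$

For $y\ne0$, the fraction of the gap that is closed is $g_i(y)=1-\psi_i(y)/y\in(0,1)$. The next two assumptions are used only where stated.

**Assumption 2.** There are constants $0<p\le q<1$ with $p\le g_i(y)\le q$ for all $i$ and $0<|y|\le d_*$.

**Assumption 3.** Each $\psi_i$ is non-decreasing and has Lipschitz constant at most $1$ on $[-d_*,d_*]$.

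Assumption 2 holds whenever the $\Psi_i$ have one-sided derivatives in $(0,1)$ at $0$ and $2\pi$. The standard piecewise-linear PRC with gain $c\in(0,1)$ corresponds to

$$\psi_i(y)=(1-c)y .\tag{2}$$

It satisfies both assumptions for every $d_*$, with $p=q=c$. The map $\Psi(\theta)=\theta-c\sin\theta$ satisfies Assumption 2 with $p=c\sin d_*/d_*$ and $q=c$, and Assumption 3 if $d_*\le\pi/2$.

We write
$$P=\frac p{1-p},\qquad Q_\Delta=1-(1-q)^{\Delta-1}.$$

**Definition 1.** The *halving time* $\tau$ is the least positive integer such that $d(\bar\theta(\tau T))\le d(\bar\theta(0))/2$ for all solutions with $d(\bar\theta(0))\le d_*$.

All these solutions then satisfy $d(\bar\theta(t))\le 2^{-\lfloor t/(\tau T)\rfloor}d(\bar\theta(0))$.

## IV. Main results

We first reduce the hybrid system to a sequence of maps on $\mathbb R^N$ (Subsection A). We then bound the halving time (Subsections B and C) and relax the initial condition (Subsection D).

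### A. Basic properties of the solutions

Extend $\psi_i$ to $\mathbb R$ by keeping $g_i$ constant on $[d_*,\infty)$ and on $(-\infty,-d_*]$. This preserves the properties in Assumptions 2 and 3.

A *round* on a graph, started from $x\in\mathbb R^N$, is the following procedure. Node $i$ holds a number $\xi_i$, initially $x_i$, which represents its scheduled firing time. A clock sweeps the real line from left to right. When it reaches the number held by a node $j$ that has not fired yet, this node fires, and we call that instant $s_j$. Every node $i$ that hears $j$ then makes the update

$$\xi_i\mapsto s_j+\psi_i(\xi_i-s_j).\tag{3}$$

Ties are processed in any order. The outcome is the vector $s$ of firing instants and the vector $x^+$ of final numbers.

An update moves $\xi_i$ towards $s_j$ without reaching it, unless the two are equal. Hence pulses with $s_j<s_i$ lower $\xi_i$ from $x_i$ to $s_i$, pulses with $s_j=s_i$ have no effect, and later pulses raise $\xi_i$ to $x_i^+$. In particular, $s_i$ is the smallest number that $i$ holds during the round, and

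$$\min_j s_j=\min_j x_j,\qquad s_i\le x_i,\qquad s_i\le x_i^+\le\max_{j\in N_i\cup\{i\}}s_j.\tag{4}$$

Let $\vartheta$ be a lift of $\bar\theta(0)$. Define $x^0=-\vartheta$ and integers $k_i$ by

$$x_i^0+k_iT=T-\theta_i(0)\in[0,T].\tag{5}$$

After adding a common multiple of $T$ to the lift, we may assume that $\min_i k_i=0$. Note that $|k_i-k_j|\le1$ whenever $|\vartheta_i-\vartheta_j|<T$.

Let $G_k$ consist of the arcs $(j,i)\in E$ with $k_j\le k$. For $k\ge0$, let $(s^k,x^{k+1})$ be the outcome of the round on $G_k$ started from $x^k$. Put
$$m_k=\min_i x_i^k,\qquad M_k=\max_i x_i^k,\qquad H_k=M_k-m_k .$$
By (4), the intervals $[m_k,M_k]$ are nested. We call the lift *admissible* if, for all $i$ and $k$, the numbers held by $i$ in round $k$ and the instants of the pulses it hears in that round lie in one interval of length at most $d_*$. The following fact is proved in Appendix A.

**Proposition 1.** If the lift is admissible, then $d(\bar\theta(t))\le H_k$ for $t>kT$. If in addition $x^0\in(0,\pi)^N$, then $d(\bar\theta(kT))=H_k$.

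When $d(\bar\theta(0))\le d_*$, we take a lift with $H_0=d(\bar\theta(0))$. It is admissible by (4), and $G_k=G$ for $k\ge1$.

The asymmetry mentioned in the Introduction is statement (a) of the next lemma. For the PRC (2) one always has $P>q$.

**Lemma 1.** Under Assumption 2, the following hold in every round.

- (a) Let $i$ hear $j$. If $s_j<s_i$, the pulse of $j$ lowers $\xi_i$ by at least $P(s_i-s_j)$. If $s_j>s_i$, it raises $\xi_i$ by at most $q(s_j-s_i)$.
- (b) If $i$ hears $j$, then $s_i\le ps_j+(1-p)x_i$ and $x_i^+\ge ps_j+(1-p)s_i$.
- (c) If $m\le\min_j x_j$ and $i$ hears at most $n$ pulses strictly before $s_i$, then $s_i-m\ge(1-q)^n(x_i-m)$.
- (d) Let $s_i\le h\le h'$. If $i$ hears no pulse after $h'$ and at most $n$ pulses after $h$, then $x_i^+\le h+(1-(1-q)^n)(h'-h)$.

*Proof.* Each update has the form $\xi'=(1-g)\xi+gs_j$ with $p\le g\le q$, and $\xi,\xi'\ge s_i$. If $s_j<s_i$, then $\xi-\xi'=\frac g{1-g}(\xi'-s_j)\ge P(s_i-s_j)$. If $s_j>s_i$, then $\xi'-\xi=g(s_j-\xi)\le q(s_j-s_i)$. This proves (a).

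The first inequality in (b) is equivalent to $x_i-s_i\ge P(s_i-s_j)$, which follows from (a) and (4). The second is trivial if $s_j\le s_i$. Otherwise $x_i^+\ge\xi'\ge ps_j+(1-p)s_i$.

For (c), each update retains at least the fraction $1-q$ of $\xi_i-m$. For (d), we have $\xi_i\le h$ once the pulses up to time $h$ are processed, and each later update retains at least the fraction $1-q$ of $h'-\xi_i$. ∎

**Lemma 2.** Let Assumption 3 hold. Consider two rounds, started from $x$ and $\tilde x$ on possibly different graphs, with outcomes $(s,x^+)$ and $(\tilde s,\tilde x^+)$. Let $U$ be a set of nodes, each of which hears the same nodes in both graphs, and let $b\in\mathbb R$. Suppose that $x_i\le\tilde x_i+b$ for $i\in U$ and $s_j\le\tilde s_j+b$ for $j\notin U$. Then $s\le\tilde s+b$, and $x_i^+\le\tilde x_i^++b$ for $i\in U$.

*Proof.* Rounds commute with translations, so let $b=0$. The right-hand side of (3) is non-decreasing in both $\xi_i$ and $s_j$. Therefore the number held by $i$ after its $n$ earliest pulses is a non-decreasing function of $x_i$ and of the ordered instants of these pulses.

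Suppose that $\tilde s_i<s_i$ for some $i$, and choose such an $i$ with the least $\tilde s_i$. Then $i\in U$. Let $n$ be the number of $j\in N_i$ with $\tilde s_j<\tilde s_i$. By minimality, $s_j\le\tilde s_j$ for these $j$. So the $n$ earliest pulses heard by $i$ in the first round are, term by term, no later than those in the second. After them, $i$ holds a number not exceeding $\tilde s_i<s_i$. This is impossible, because $s_i$ is the smallest number it holds.

Hence $s\le\tilde s$. Applying the same monotonicity to all the pulses heard by $i\in U$ gives $x_i^+\le\tilde x_i^+$. ∎

### B. Synchronization time over rooted graphs

For $0<u\le d_*$, let $f(u)$ be the minimum of $u/2$ and of all the numbers $|\psi_i(y)|$, $|y-\psi_i(y)|$ with $i\in V$ and $u/2\le|y|\le d_*$. By Assumption 1, $f$ is positive. It is also non-decreasing. Under Assumption 2, put
$$\gamma_N=p^{N-1}(1-q)^{(N-1)(N-2)/2}.$$

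**Theorem 1.** Let $G$ be rooted.

1) If $0<d=d(\bar\theta(0))\le d_*$, then $d\big(\bar\theta((N+2)T)\big)\le d-f^{N(N-1)/2}(d/2)$.

If Assumption 2 also holds, then:

2) $\tau\le 2+\dfrac{2}{(1-p)\gamma_N}$;

3) $\tau\le2+2p^{-D}$ if $G$ is strongly connected;

4) $\tau\le4+\dfrac{2(N-1)}{P-q}$ if $G$ is strongly connected and balanced, and $P>q$.

Statement 1) contains Theorem 2 of [6]. Indeed, $d_*<\pi$ is arbitrary, and a spread that stayed above some $\delta>0$ would lose at least $f^{N(N-1)/2}(\delta/2)$ every $N+2$ periods.

*Proof.* We begin with statements 2)–4). Suppose that all solutions with $d(\bar\theta(0))\le d_*$ satisfy

$$\sum_{k\ge1}H_k\le \Lambda H_1.\tag{6}$$

Since $H_k$ is non-increasing, $H_n\le \Lambda H_0/n$. Proposition 1 with $n=\lceil2\Lambda\rceil$ then gives $\tau\le2\Lambda+2$.

Let $r$ be a root and $k\ge1$. By Lemma 1(b), $M_k-s_i^k\ge p(M_k-s_j^k)$ on each arc $(j,i)$. As $M_{k+1}\le\max_i s_i^k$, we get

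$$M_k-M_{k+1}\ge p^{N-1}(M_k-s_r^k).\tag{7}$$

If $G$ is strongly connected, we may replace $N-1$ by $D$ and choose $r$ with $s_r^k=m_k$. Then $H_k-H_{k+1}\ge p^DH_k$, so (6) holds with $\Lambda=p^{-D}$. This proves 3).

For 2), fix $r$ and choose sets $\{r\}=U_1\subset\dots\subset U_N=V$, where $U_{n+1}$ adds to $U_n$ one node that hears a node of $U_n$. Put
$$\lambda_n^k=\min_{i\in U_n}s_i^k-m_k,\qquad \eta_k=m_{k+1}-m_k\ge0 .$$
By (4) and Lemma 1(b), $x_i^{k+1}\ge m_k+p\lambda_n^k$ for $i\in U_{n+1}$. A node of $U_{n+1}$ that fires first in round $k+1$ hears at most $N-n-1$ pulses beforehand. Lemma 1(c) therefore gives
$$\lambda_{n+1}^{k+1}\ge p(1-q)^{N-n-1}\lambda_n^k-\eta_k .$$
We iterate this for $n=1,\dots,N-1$. Since $\lambda_N^{k+N-1}=0$ by (4), we obtain

$$\gamma_N(s_r^k-m_k)\le\sum_{n=1}^{N-1}p^{N-1-n}\eta_{k+n-1}.\tag{8}$$

Now combine (7) and (8), use $\gamma_N\le p^{N-1}$, and sum over $k$. With $m_\infty\le M_\infty$ denoting the limits,
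$$\gamma_N\sum_{k\ge1}H_k\le (M_1-M_\infty)+\frac{m_\infty-m_1}{1-p}\le\frac{H_1}{1-p}.$$
This proves 2).

If $G$ is balanced, then $\sum_{(j,i)\in E}(s_i^k-s_j^k)=0$. The positive terms of this sum and the absolute values of its negative terms thus have the same total $W_k$. A path from an earliest to a latest node shows that $W_k\ge\operatorname{osc}s^k\ge H_{k+1}$. By Lemma 1(a),
$$\sum_i x_i^{k+1}\le\sum_i x_i^k-(P-q)H_{k+1}.$$
The sum $\sum_i(x_i^k-m_1)$ is nonnegative and is at most $(N-1)H_1$ for $k=1$. Hence (6) holds with $\Lambda=1+(N-1)/(P-q)$, which proves 4).

It remains to prove 1). All numbers lie in $[m_0,M_0]$, an interval of length $d$. If $\xi_i$ or $s_j$ is at distance at least $u$ from a given endpoint, then the result of (3) is at distance at least $f(u)$ from that endpoint. Indeed, either both are at distance at least $u/2$ from it, or $|\xi_i-s_j|\ge u/2$ and the result lies between them at distance at least $f(u)$ from each.

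If $s_r^1\le M_0-d/2$, we use this property along paths from $r$. On an arc $(j,i)$, the bound $s_j^1\le M_0-u$ implies $s_i^1\le M_0-f(u)$. Hence $M_2\le M_0-f^{N-1}(d/2)$.

Otherwise $s_r^1\ge m_0+d/2$. If $s^n\ge m_0+u$ on $U_n$, then $x^{n+1}\ge m_0+f(u)$ on $U_{n+1}$. Considering the first node of $U_{n+1}$ to fire, we get $s^{n+1}\ge m_0+f^{N-n}(u)$ on $U_{n+1}$. By induction, $m_{N+1}\ge m_0+f^{N(N-1)/2}(d/2)$.

In both cases $H_{N+1}\le d-f^{N(N-1)/2}(d/2)$, and Proposition 1 applies. ∎

### C. Synchronization time over undirected graphs

In this subsection and the next, $G$ is connected and undirected, and Assumption 2 holds. We consider two conditions.

- **(C1)** All degrees are at most $\Delta$, where $\Delta\ge2$, and $P>Q_\Delta$.
- **(C2)** $P>q$, and there are $\rho\in(q/P,1)$ and $Z$ such that $\sum_i\rho^{\operatorname{dist}(u,i)/2}\le Z$ for all $u\in V$.

A constant is *structural* if it depends only on $(p,q,\Delta)$ under (C1), or only on $(p,q,\rho,Z)$ under (C2). Under (C2) the degrees are bounded by $\Delta=\lfloor Z/\sqrt\rho\rfloor$.

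For the PRC (2), the inequality in (C1) reads $\sum_{l=1}^{\Delta-1}(1-c)^l<1$. This means $c>c_\Delta$, where $c_2=0$, $c_3=(3-\sqrt5)/2$, and $c_\Delta$ increases to $1/2$.

A family of graphs has *uniformly polynomial growth* if the number of nodes in a ball of radius $n$ is bounded by one polynomial in $n$. Grids and tori of a fixed dimension are examples. For the PRC (2) with any $c\in(0,1)$, such a family satisfies (C2) with common $\rho$ and $Z$.

**Theorem 2.** Under (C1) or (C2), $\tau\le CD$ with a structural constant $C$. If $p>1/2$, then $\tau\le CD$ for all connected undirected graphs, with $C$ depending only on $p$.

By Proposition 1, the theorem follows from the next lemma.

**Lemma 3.** In each case of Theorem 2 there is an integer $C_0$, depending on the same parameters as $C$, such that $C_0D$ rounds on $G$ reduce the oscillation of any vector at least by half.

*Proof.* In this proof $x^0$ is arbitrary and all rounds take place on $G$. It suffices to find $\varepsilon>0$ and $K=O(D)$, with constants of the stated kind, such that $M_K\le M_0-\varepsilon H_0$. This estimate can then be repeated. Let $\ell$ be a node with $x_\ell^0=m_0$.

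*Case (C1) or $p>1/2$.* Put $Q=Q_\Delta$ or $Q=1$, respectively, and $\mu=P-Q>0$. For $n\ge0$, let $V_n$ be the ball of radius $n$ around $\ell$. Put
$$X_n^k=\max_{i\in V_n}x_i^k,\qquad S_n^k=\max_{i\in V_n}s_i^k,\qquad \delta_n^k=S_n^k-S_{n-1}^k\ge0\quad(n\ge1).$$

For $n\ge1$ we have $X_n^k\ge S_n^k+P\delta_n^k$. This is clear if $\delta_n^k=0$. Otherwise $S_n^k$ is attained at a node with a neighbor in $V_{n-1}$, and Lemma 1(a) applies.

Every node of $V_n$, $n\ge1$, has a neighbor in $V_n$ and has all its neighbors in $V_{n+1}$. So Lemma 1(d) gives $X_n^{k+1}\le S_n^k+Q\delta_{n+1}^k$. Using (4) for $n=0$, we obtain

$$X_0^{k+1}-X_0^k\le\delta_1^k,\qquad X_n^{k+1}-X_n^k\le-P\delta_n^k+Q\delta_{n+1}^k\quad(n\ge1).\tag{9}$$

By (9), the sum $PX_0^k+\sum_{n\ge1}(Q/P)^{n-1}X_n^k$ is non-increasing in $k$. The term $X_0^k$ is the smallest of the $X_n^k$ and carries the fraction $\mu/(1+\mu)$ of the total weight. Hence, for all $k$,
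$$S_0^k\le X_0^k\le M_0-\frac{\mu}{1+\mu}H_0 .$$

Next, sum (9) over $1\le n\le D$ and $0\le k<K$. Since $\delta_{D+1}^k=0$, this gives $\mu\sum_{k<K}(S_D^k-S_0^k)\le DH_0$. As $M_K\le S_D^k$ for every $k<K$,
$$M_K\le M_0-\frac{\mu}{1+\mu}H_0+\frac{DH_0}{\mu K}.$$
It remains to take $K=\lceil2D(1+\mu)/\mu^2\rceil$.

*Case (C2).* Put $\nu=\rho P-q>0$, $w_i^u=\rho^{\operatorname{dist}(u,i)}$ and
$$Y_u^k=\frac{\sum_i w_i^ux_i^k}{\sum_i w_i^u},\qquad \Gamma_u^k=\sum_{\text{edges }\{i,j\}}\max(w_i^u,w_j^u)\,|s_i^k-s_j^k| .$$
The denominator lies in $[1,Z]$. The weights of two neighbors differ by a factor of at most $1/\rho$. By Lemma 1(a), the two pulses on an edge $\{i,j\}$ therefore contribute at most

$$-\nu\max(w_i^u,w_j^u)\,|s_i^k-s_j^k|\tag{10}$$

to $\sum_l w_l^u(x_l^{k+1}-x_l^k)$. Thus $Y_u^k$ is non-increasing in $k$, and $\sum_k\Gamma_u^k\le ZH_0/\nu$.

We claim that $|Y_u^{k+1}-s_u^k|\le(Z+2)\Gamma_u^k$. By (4), $\sum_i w_i^u|x_i^{k+1}-s_i^k|\le2\Gamma_u^k$. Next, bound $|s_i^k-s_u^k|$ by the sum of the differences along a shortest-path tree rooted at $u$. The tree edge entering $j$ is used by $j$ and its descendants, whose total weight is at most $Zw_j^u$. Hence $\sum_i w_i^u|s_i^k-s_u^k|\le Z\Gamma_u^k$, and the claim follows.

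For neighbors we have $|s_i^k-s_j^k|\le\Gamma_i^k$. Following a shortest path from $\ell$ to $u$, we get
$$\sum_k|Y_u^{k+1}-Y_\ell^{k+1}|\le(D+2Z+4)ZH_0/\nu .$$
Also $Y_\ell^k\le Y_\ell^0\le M_0-H_0/Z$. Take $K=\lceil2Z^2(D+2Z+4)/\nu\rceil$. Averaging over $k<K$ and using monotonicity gives $Y_u^K\le M_0-H_0/(2Z)$ for every $u$.

Choose an integer $R$ with $Z\rho^{R/2}\le1/(4Z)$. The nodes farther than $R$ from $u$ have total weight at most $1/(4Z)$. So some node $i$ within distance $R$ of $u$ has $s_i^K\le x_i^K\le M_0-H_0/(4Z)$. By Lemma 1(b), $s_u^K\le M_0-p^RH_0/(4Z)$. Since $u$ is arbitrary, the same bound holds for $M_{K+1}$. ∎

### D. Synchronization criterion beyond the half circle

**Theorem 3.** Let Assumptions 1–3 hold, and let $G$ be a connected undirected graph satisfying (C1) or (C2). There is a structural constant $C$ with the following property. Let $d_0,\kappa\ge0$ satisfy $d_0+C\kappa\le d_*$, and suppose that the initial phases have a lift with

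$$|\vartheta_i-\vartheta_j|\le d_0+\kappa\operatorname{dist}(i,j)\qquad\text{for all }i,j.\tag{11}$$

Then the oscillators synchronize. Moreover, $d(\bar\theta(t))\le2^{-n}(d_0+\kappa D)$ for all integers $n\ge1$ and all $t>nCDT$.

For the PRC (2) the requirement is simply $d_0+C\kappa<\pi$, and the case $\kappa=0$ is the half-circle condition of [4]–[6]. With $\kappa>0$, the phases may go around the circle arbitrarily many times along a side of a large grid.

**Remark 1.** It is not enough that neighbors be close on the circle, as rotating waves show (cf. [7]). Take a ring with the PRC (2), and put $\delta=T/(N+P-c)$. For large $N$ there is a solution in which oscillator $i$ fires at the instants $(i+nN)\delta$. In each cycle it is advanced by $P\delta$ and delayed by $c\delta$. Neighboring phases differ by $O(1/N)$, yet they never synchronize.

The main task is to show that the lift in (11) is admissible. Put $A=(1-q)^{-\Delta}-1$. We will take $C\ge\max(1,A)$, so that $d_0+\kappa<\pi$ and $A\kappa<\pi$. In particular, $|k_i-k_j|\le1$ for neighbors, and $G_k=G$ for $k\ge D$.

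The vector with entries $v_i=\min_j\big(x_j^0+\kappa\operatorname{dist}(i,j)\big)$ is $\kappa$-Lipschitz. By (11), it satisfies $v\le x^0\le v+d_0$. Put $z^0=v$, and let $(\sigma^k,z^{k+1})$ be the outcome of the round started from $z^k$ on the *same* graph $G_k$. Lemma 2 with $U=V$ gives

$$z^k\le x^k\le z^k+d_0,\qquad \sigma^k\le s^k\le\sigma^k+d_0 .\tag{12}$$

The first rounds of each node are controlled by the following estimate, proved in Appendix B.

**Proposition 2.** If $0\le k\le k_i+1$, then $|\sigma_i^k-v_i|\le10A\kappa$ and $|z_i^{k+1}-v_i|\le10A\kappa$.

**Lemma 4.** Put $\beta=20A\kappa$. For all $k\ge0$ we have $z^k\le z^{k+1}+\beta$, and $\sigma^k$ is $C_1\kappa$-Lipschitz with a structural constant $C_1$.

*Proof.* For $k=0$ the first claim follows from Proposition 2. Let $k\ge1$, assume that $z^{k-1}\le z^k+\beta$, and put $U=\{i:k\ge k_i+2\}$. A node of $U$ hears all its neighbors in both $G_{k-1}$ and $G_k$. For $j\notin U$, Proposition 2 gives $\sigma_j^{k-1}\le\sigma_j^k+\beta$ and $z_j^k\le z_j^{k+1}+\beta$. Lemma 2, applied to rounds $k-1$ and $k$, extends the last inequality to $U$.

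For the second claim, fix $k$ and call an edge *complete* if both its arcs are in $G_k$. If $\{i,j\}$ is not complete, then $k\le\min(k_i,k_j)$, and Proposition 2 gives $|\sigma_i^k-\sigma_j^k|\le\kappa+\beta$. Let $L$ be the least Lipschitz constant of $\sigma^k$. We may assume that $L>\kappa+\beta$, so that $L=\sigma_i^k-\sigma_j^k$ on a complete edge.

Under (C1), Lemma 1(a) gives $z_i^k\ge\sigma_i^k+PL$. At most $\Delta-1$ neighbors fire after $i$, so Lemma 1(d) gives $z_i^{k+1}\le\sigma_i^k+Q_\Delta L$. Hence $(P-Q_\Delta)L\le\beta$.

Under (C2), consider $\sum_l w_l^i(z_l^{k+1}-z_l^k)$, which is at least $-Z\beta$. As in (10), each complete edge makes a nonpositive contribution, and $\{i,j\}$ contributes at most $-\nu L$. By Lemma 1(a), the remaining arcs contribute at most $q\Delta Z(\kappa+\beta)$. Hence $\nu L\le Z\beta+q\Delta Z(\kappa+\beta)$. ∎

*Proof of Theorem 3.* Put $L=C_1\kappa$. By (12) and Lemma 4, the pulses heard by $i$ in round $k$ lie in $[\sigma_i^k-L,\ \sigma_i^k+L+d_0]$. Using (4) as well, we have
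$$\sigma_i^k\le x_i^k\le z_i^{k+1}+\beta+d_0\le\sigma_i^k+L+\beta+d_0 .$$
The numbers held by $i$ are convex combinations of $x_i^k$ and the pulse instants. All of them therefore lie in one interval of length $d_0+(2C_1+20A)\kappa$.

Take $C=\max(2C_1+20A,\ C_0+1)$, with $C_0$ from Lemma 3. Then the lift is admissible. By (11), $H_D\le H_0\le d_0+\kappa D$, and Lemma 3 gives $H_{D+nC_0D}\le2^{-n}H_D$. Proposition 1 completes the proof. ∎

## V. Examples: tightness of the time bounds

In this section all oscillators have the PRC (2). We write $a=1-c$ and $\varphi=\prod_{n\ge1}(1-a^n)>0$.

**Theorem 4.** Fix $c\in(0,1)$.

1) For each $N\ge2$ there is a rooted graph with $\tau\ge\varphi/(2\gamma_N)$.

2) There are strongly connected graphs with $\tau\ge c^{-N+O(\sqrt N)}$ as $N\to\infty$.

3) Every connected undirected graph with degrees at most $\Delta$ has $\tau\ge a^\Delta D/2$.

4) If $\Delta\ge3$ and $c\le c_\Delta$, there are trees with degrees at most $\Delta$ and $D\to\infty$ on which $\tau$ grows at least quadratically in $D$. The growth is exponential if $c<c_\Delta$. If $c\le1/2$, the ratio $\tau/D$ is unbounded over all trees.

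Statement 3), applied to a path, also shows that the order $N$ in statement 4) of Theorem 1 is optimal. Statement 4) shows that the thresholds $c_\Delta$ and $1/2$ in Theorem 2 are sharp.

*Proof.* Any $s\in\mathbb R^N$ is the vector of firing instants of a round on $G$. To find $x_i$, undo the pulses that $i$ hears before $s_i$. If $i$ hears pulses at $t_1\le\dots\le t_n<s_i$ and at $s_i<t_1'\le\dots\le t_{n'}'$, its advance and delay are

$$x_i-s_i=c\sum_{l=1}^{n}a^{-l}(s_i-t_l),\qquad x_i^+-s_i=c\sum_{l=1}^{n'}a^{n'-l}(t_l'-s_i).\tag{13}$$

Put $b=\operatorname{osc}(x^+-x)$ and iterate the rounds from $x^0=x$. By Lemma 2, $\operatorname{osc}(x^{k+1}-x^k)\le b$ for all $k$. Hence $H_k\ge H_0-kb$, while $H_0\ge\operatorname{osc}s$ by (4). Rounds commute with translations and positive scalings, so we may place $x$ in $(0,d_*]^N$. Proposition 1 then gives

$$\tau\ge\frac{\operatorname{osc}s}{2b}.\tag{14}$$

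1) Let each node $i<N$ hear $1,\dots,i-1$ and $i+1$, and let node $N$ hear nobody. Then $N$ is a root. Take $s_1<\dots<s_N$, with gaps $\delta_i=s_{i+1}-s_i$ chosen so that the delay equals the advance at nodes $2,\dots,N-1$. By (13), this means
$$\delta_i=\sum_{j<i}a^{-j}(s_i-s_j)\ge\frac{1-a^{i-1}}{c\,a^{i-1}}\,\delta_{i-1}.$$
Multiplying these inequalities for $2\le i\le n$ gives

$$c\,\delta_1\le\gamma_{n+1}\delta_n/\varphi.\tag{15}$$

Only the first entry of $x^+-x$ is nonzero, so $b=c\delta_1$. Now use (14) and (15) with $n=N-1$.

2) Let $n\le N-2$. Nodes $i\le n$ hear the same nodes as above, and nodes $i>n$ hear $i-1$ and $i+1,\dots,N$. This graph is strongly connected. Normalize $\delta_n=1$, and choose $\delta_1,\dots,\delta_{n-1}$ as above, so that (15) holds.

For $n<i<N$, the delay equals the advance when
$$P\delta_{i-1}=\sum_{l=i}^{N-1}(1-a^{N-l})\delta_l .$$
Equivalently, $\delta_{N-2}=a\delta_{N-1}$ and $\delta_{i-1}=(1-a^{N-i+1})\delta_i/c$ for $n<i\le N-2$. Hence $\delta_{N-1}\le c^{N-n-2}/(a\varphi)$, and
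$$b=c\delta_1+P\delta_{N-1}\le\big(\gamma_{n+1}+a^{-2}c^{N-n-1}\big)/\varphi .$$
Take the least $n$ with $a^{n(n-1)/2}\le c^N$. Then $n=O(\sqrt N)$, and (14) gives the claim.

3) Put $s_i=\operatorname{dist}(u,i)$, with $u$ chosen so that $\operatorname{osc}s=D$. By (13), all advances lie in $[0,a^{-\Delta}-1]$ and all delays lie in $[0,1]$. Thus $b\le a^{-\Delta}$.

4) Take a complete $(\Delta-1)$-ary tree with levels $1,\dots,n$. Attach its top node to one end of a path with $n'$ edges. Let each node of level $l$ fire $\delta_l$ later than its parent, where the parent of the top node is the adjacent path node. Choose
$$\delta_l=P^{-1}\sum_{j=0}^{n-l}(Q_\Delta/P)^j,\qquad \delta_{n+1}=0 .$$
At each tree node, $x_i^+-x_i=Q_\Delta\delta_{l+1}-P\delta_l=-1$.

Along the path, let $s$ decrease by the successive gaps $a\delta_1,\dots,a^{n'}\delta_1$. Since $Pa=c$, we have $x_i^+=x_i$ at all path nodes except the last, where $x_i^+-x_i=ca^{n'}\delta_1$. This is at most $1$ for some $n'=O(n)$, with a constant depending only on $c$. Thus $b\le2$, $n\le D=O(n)$, and
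$$\tau\ge\frac14\sum_{l=1}^n\delta_l=\frac1{4P}\sum_{j=0}^{n-1}(n-j)(Q_\Delta/P)^j .$$
The right-hand side is at least $n^2/(8P)$ if $Q_\Delta\ge P$, and it grows exponentially if $Q_\Delta>P$. If $c\le1/2$, then $P\le1=\lim_{\Delta\to\infty}Q_\Delta$. So for each $n$ the right-hand side exceeds $n^2/8$ when $\Delta$ is large enough. ∎

## VI. Conclusions and future works

Rootedness decides whether delay-advance oscillators synchronize from a half circle, but the time required depends strongly on the graph. For the piecewise-linear PRC, it ranges from $e^{\Theta(N^2)}$ on the worst rooted graphs to the order of the diameter on undirected graphs satisfying (C1) or (C2) with fixed parameters. On the latter graphs, a local condition on the initial phases suffices.

Several questions remain. The constant $C$ in Theorem 3 is far from optimized, and the theorem does not cover directed graphs. Theorem 2 reduces the spread by a factor $\varepsilon$ in $O(D\log(1/\varepsilon))$ periods, and we do not know whether $O(D+\log(1/\varepsilon))$ periods suffice. Transmission delays and unequal periods have not been considered.

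## Appendix A. Proof of Proposition 1

Let $J_i^k$ be the interval provided by admissibility. Both $J_i^k$ and $J_i^{k+1}$ contain $x_i^{k+1}$ and are shorter than $T/2$. So $kT+J_i^k$ lies strictly to the left of $(k+1)T+J_i^{k+1}$.

Assign the time $kT+s_j^k$ to the pulse of $j$ in round $k\ge k_j$. Each node then receives its pulses in the order in which the rounds process them. For $t\in\mathbb R$, let $\xi_i(t)$ be the number held by $i$ after the pulses with times less than $t$, and put $\vartheta_i(t)=t-\xi_i(t)$.

Between pulses, $\dot\vartheta_i=1$. At a pulse of round $k$, $\vartheta_i$ jumps from $kT-y$ to $kT-\psi_i(y)$, where $y=\xi_i-s_j^k$ and $|y|\le d_*$. Modulo $2\pi$, this is the jump prescribed by (1). No jump crosses, reaches or leaves a multiple of $T$. Therefore $\vartheta_i$ takes the value $kT$ exactly once, namely at $t=kT+s_i^k$.

The sender $j$ of the earliest pulse has heard nothing before it. By (5), this pulse has time $kT+x_j^0\ge k_jT+x_j^0\ge0$. Hence $\vartheta_i(0)=-x_i^0=(k_i-1)T+\theta_i(0)$, and the firings of $i$ required by the model for $t\ge0$ are exactly those with $k\ge k_i$. The functions $\vartheta_i$, reduced modulo $2\pi$, thus form the solution with the given initial state.

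By (5), $M_0\le T$. For $t>kT$ all pulses of the rounds before $k$ have therefore been processed, and all $\xi_i(t)$ lie in $[m_k,M_k]$. This gives $d(\bar\theta(t))\le H_k$.

If $x^0\in(0,\pi)^N$, then all $k_i=0$ and round $k$ takes place within $(kT,kT+\pi)$. So $\xi_i(kT)=x_i^k$ and $d(\bar\theta(kT))=H_k$. ∎

## Appendix B. Proof of Proposition 2

Consider first a round on a subgraph of $G$, started from an $L$-Lipschitz vector $x$. Let $e$ be the largest value of $|\xi_i-x_i|$ over all nodes and the whole round. Node $i$ hears at most $\Delta$ pulses, all within $e+L$ of $x_i$. Each update retains at least the fraction $1-q$ of $e+L-|\xi_i-x_i|$. Hence $e\le(1-(1-q)^\Delta)(e+L)$, that is,

$$e\le AL.\tag{16}$$

Now put $\alpha_i^k=\max(0,\ k+2+v_i/T)$. By (5) and $x^0-d_0\le v\le x^0$, we have $k_i+v_i/T\in[-1/2,1]$. Therefore $\alpha_i^{k+1}=\alpha_i^k+1$ for $k\ge k_i-1$, and $\alpha_i^k\le4$ for $k\le k_i+1$.

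Since $A\kappa<T/2$, the vectors $v_\pm^k=v\pm2A\kappa\,\alpha^k$ are $2\kappa$-Lipschitz. By (16), a round on $G_k$ started from $v_\pm^k$ keeps each number within $2A\kappa$ of its initial value. It does not change the $i$th number at all if $k\le k_i-2$, because $i$ then hears nothing. So this round takes $v_+^k$ to a vector not exceeding $v_+^{k+1}$, and $v_-^k$ to a vector not less than $v_-^{k+1}$.

We have $v_-^0\le z^0\le v_+^0$. Lemma 2 and induction on $k$ now give
$$|z_i^{k+1}-v_i|\le2A\kappa\,\alpha_i^{k+1},\qquad |\sigma_i^k-v_i|\le2A\kappa(\alpha_i^k+1).$$
For $k\le k_i+1$, both right-hand sides are at most $10A\kappa$. ∎
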